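# Cotype and the Worst-Case Rate of Global Testing in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study tests of a zero slope in the functional linear model with Gaussian errors and a sub-Gaussian predictor. The slope ranges over an arbitrary closed, bounded, symmetric convex set of infinite dimension. Consider all predictor distributions under which the entropy numbers of this set, in the prediction norm, are at most a fixed multiple of $k^{-r}$, where $r>1/2$. We prove that the minimax separation rate over these distributions is $n^{-1/2+1/(8r+4/q)+o(1)}$, where $q\in[2,\infty]$ is the cotype index of the norm dual to the slope class. The exponent known for smoothing splines is therefore valid uniformly exactly when $q=2$. If the roughness norm is uniformly smooth with the conjugate exponent, a penalized generalized likelihood ratio test attains the rate up to a constant, without knowledge of the covariance or the error variance. This covers total variation and all $L_p$-Sobolev penalties with $1<p<\infty$. For every other norm, a perturbed version of the test attains the optimal exponent. Under a two-sided entropy condition, the likelihood ratio statistic has a normal null limit for every norm.

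## 1. Introduction

The functional linear model relates a scalar response to a random curve through
$$Y=\int_0^1\beta_0(t)X(t)\,dt+\epsilon. \tag{1}$$
Here $X$ is centered, with $E\|X\|_2^2<\infty$ and covariance operator $\Gamma$. The error $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, and both $\Gamma$ and $\sigma$ are unknown. From $n$ independent observations we wish to test $H_0:\beta_0=0$. Alternatives are measured by the prediction norm $\|\beta\|_\Gamma=\langle\Gamma\beta,\beta\rangle^{1/2}$.

Cardot et al. (2003), Hilgert, Mas and Verzelen (2013) and Lei (2014) studied tests based on functional principal components. The optimality theory for such tests describes the slope through the eigenfunctions of $\Gamma$. Following Fan, Zhang and Zhang (2001), Shang and Cheng (2015) and Qu and Wang (2017) instead used likelihood ratios with a quadratic roughness penalty. Qu and Wang considered a reproducing kernel $K$ that need not be aligned with $\Gamma$. When the eigenvalues of $K^{1/2}\Gamma K^{1/2}$ are of order $k^{-2r}$, they obtained the separation rate $n^{-2r/(4r+1)}$ and a test that attains it.

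This description is tied to ellipsoids. A slope representing a window of exposure has jumps, and its natural penalty is total variation (Mammen and van de Geer, 1997). For this class, and for Hölder or $L_p$-Sobolev classes, there is no operator $K^{1/2}\Gamma K^{1/2}$. In prediction its role is taken by metric entropy, which gives the rate $n^{-r/(2r+1)}$ (Yang and Barron, 1999; Cai and Yuan, 2012). We ask what takes this role in testing, and whether likelihood ratio tests remain optimal.

Explicit rates beyond ellipsoids mostly concern sequence models in which the class and the noise are described in the same basis.

- For $\ell_p$ and Besov bodies, see Ingster (1993), Lepski and Spokoiny (1999), Baraud (2002), Ingster, Sapatinas and Suslina (2012), and Laurent, Loubes and Marteau (2012).
- Wei and Wainwright (2020) and Li and Neykov (2026a, b) used Kolmogorov widths. These determine the rate for quadratically convex orthosymmetric sets.
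- Jia and Polyanskiy (2025) proposed the goal of describing testing rates through metric entropy. They proved a one-sided comparison with estimation for orthosymmetric convex sets, and showed that the reverse comparison can fail.
- For general sets of Gaussian shifts, Abdalla, Paouris and Vershynin (2026) studied when a geometric lower bound is sharp. The preprint arXiv:2612.47594 compares the affinity of mixtures with an optimized second moment.

In this paper we determine the worst-case exponent for every closed, bounded, symmetric convex slope class of infinite dimension. Put
$$\rho_n(q)=n^{-\frac12+\frac1{8r+4/q}},\qquad 2\le q\le\infty. \tag{2}$$
Over sub-Gaussian designs with entropy exponent $r>1/2$, the minimax rate is $\rho_n(q)n^{o(1)}$, where $q$ is the cotype index of the dual norm. The value $\rho_n(2)=n^{-2r/(4r+1)}$ is the rate of Qu and Wang. For diagonal $\ell_p$ bodies with $1\le p\le2$ and $1/p+1/q=1$, formula (2) is the rate of Ingster and of Lepski and Spokoiny. Our result shows that their exponents are the only possible worst-case exponents, and it identifies which one belongs to a given class. No basis, orthosymmetry or alignment is assumed.

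Section 2 constructs the tests and bounds their power conditionally on the observed curves. Section 3 gives the lower bounds and the optimality results. Section 4 obtains rates for individual covariances under total variation, Sobolev and Hölder constraints. Section 5 discusses limitations, and Sections 6 and 7 contain the proofs.

## 2. Generalized Likelihood Ratio Test

### 2.1 Notation and definitions

Let $\mathcal B\subset L_2[0,1]$ be closed, bounded, convex and symmetric about zero, with an infinite-dimensional span. Its roughness norm and dual seminorm are
$$J(\beta)=\inf\{t>0:\beta\in t\mathcal B\},\qquad \|x\|_*=\sup_{\beta\in\mathcal B}\langle x,\beta\rangle .$$

Unless stated otherwise, $p\in[1,2]$ and $q\in[2,\infty]$ satisfy $1/p+1/q=1$. Let $\xi_1,\xi_2,\ldots$ be independent random signs. A seminorm has *type $p$* with constant $T$, or *cotype $q<\infty$* with constant $C_q$, if all finite families satisfy, respectively,
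$$E\Big\|\sum_i\xi_ix_i\Big\|^2\le T^2\Big(\sum_i\|x_i\|^p\Big)^{2/p},\qquad
\Big(\sum_i\|x_i\|^q\Big)^{2/q}\le C_q^2\,E\Big\|\sum_i\xi_ix_i\Big\|^2 .$$
It is *$p$-smooth* with constant $S$ if
$$\tfrac12\big(\|x+y\|^p+\|x-y\|^p\big)\le\|x\|^p+S^p\|y\|^p .$$
We take all three constants to be at least one.

Every norm is $1$-smooth and has type $1$, with $S=T=1$. The space $L_p$ is $p$-smooth with $S=1$, and $L_b$ is $2$-smooth for $2\le b<\infty$ (Ball, Carlen and Lieb, 1994). The space $L_1$ has cotype $2$. The *cotype index* is
$$q_{\mathcal B}=\inf\{q\in[2,\infty):\ \|\cdot\|_*\text{ has cotype }q\},\qquad\inf\emptyset=\infty .$$

Let $e_k$ be the infimum of the radii for which $2^{k-1}$ balls in $\|\cdot\|_\Gamma$ cover $\mathcal B$. Fix $\kappa\ge1$, $A\ge1$ and $r>1/2$. We use the following conditions.

**(A1).** $E\exp\langle X,\beta\rangle\le\exp(\kappa^2\|\beta\|_\Gamma^2/2)$ for all $\beta\in L_2$.

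**(A2).** $e_k\le Ak^{-r}$ for all $k\ge1$.

**(A2′).** $A^{-1}k^{-r}\le e_k\le Ak^{-r}$ for all $k\ge1$.

Every centered Gaussian predictor satisfies (A1). If $\mathcal B$ is the unit ball of the reproducing kernel Hilbert space $\mathcal H(K)$, then eigenvalues of $K^{1/2}\Gamma K^{1/2}$ of order $k^{-2r}$ give (A2′).

We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard normal vector. The positive constants $c$ and $C$ may change between appearances and do not depend on $n$.

### 2.2 The penalized estimator

Let $\mathbf Y=(Y_1,\ldots,Y_n)^T$, $\mathbf X\beta=(\langle X_i,\beta\rangle)_{i\le n}$ and $\|\beta\|_{\hat\Gamma}^2=|\mathbf X\beta|^2/n$. Since $\mathcal B$ is weakly compact, $\Theta=\mathbf X\mathcal B$ is a compact subset of $\mathbb R^n$. It is the unit ball, in its span, of the norm
$$\|u\|_\Theta=\min\{J(\beta):\mathbf X\beta=u\}.$$
For $\lambda>0$ and $y\in\mathbb R^n$, define
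$$N(y)^2=\min_\beta\big\{|y-\mathbf X\beta|^2+n\lambda J(\beta)^2\big\}, \tag{3}$$
$$M(y)=\sup\big\{\langle y,u\rangle:\ |u|^2+n\lambda\|u\|_\Theta^2\le1\big\}.$$
Let $\hat\beta(y)$ be a minimizer in (3), and put $\hat u(y)=\mathbf X\hat\beta(y)$. The effective dimension is
$$d(\lambda)=1+E\,M(Z)^2,$$
where the curves are held fixed in the expectation.

**Proposition 1.** *(a). Both $M$ and $N$ are $1$-Lipschitz seminorms, and $\hat u$ is $1$-Lipschitz. Moreover, $\nabla M^2=2\hat u$ and*
$$M(y)^2=|y|^2-N(y)^2=\langle y,\hat u\rangle=|\hat u|^2+n\lambda J(\hat\beta)^2 . \tag{4}$$

*(b). If $0<\lambda'\le\lambda$, then $d(\lambda)\le d(\lambda')\le(\lambda/\lambda')\,d(\lambda)$.*

By part (b), for given $q$ and $T\ge1$ the equation
$$nT^2\lambda=d(\lambda)^{1/q} \tag{5}$$
has a unique root $\hat\lambda$. We use this root as the smoothing parameter and write $\hat d=d(\hat\lambda)$. It depends on the curves but not on the responses. For $q=\infty$ and $T=1$ it is simply $\hat\lambda=1/n$.

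### 2.3 Generalized likelihood ratio test

Take $T=1$ in (5), and set
$$\mathrm{RSS}_0=|\mathbf Y|^2,\qquad \mathrm{RSS}_1=N(\mathbf Y)^2,\qquad \tau_n=\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}.$$
We keep the penalty in $\mathrm{RSS}_1$, as in Shang and Cheng (2015); Qu and Wang (2017) omit it. By (4), $\tau_n$ is an increasing function of
$$W_n=n\Big(1-\frac{\mathrm{RSS}_1}{\mathrm{RSS}_0}\Big)=M\Big(\frac{\sqrt n\,\mathbf Y}{|\mathbf Y|}\Big)^2 .$$
Under $H_0$, the vector $\mathbf Y/|\mathbf Y|$ is uniform on the sphere and independent of the curves. We reject when $W_n$ exceeds its conditional upper $\alpha$ quantile. The level is then at most $\alpha$ for every $n$, every $\sigma$ and every design.

Put $C_\alpha=1100(1+\sqrt{2/\alpha})^2$.

**Theorem 1.** *(a). Suppose that $J$ is $p$-smooth with constant $S$, and use the conjugate $q$ in (5). Fix any curves for which $n\ge C_\alpha\hat d$. If $R\ge1$, $J(\beta_0)\le R\sigma$ and*
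$$\|\beta_0\|_{\hat\Gamma}^2\ge C_\alpha S^2R^2\sigma^2\,\hat d^{1/2}/n,$$
*then the conditional power is at least $1-\alpha$.*

*(b). Let $J$ be arbitrary, use any $q\in[2,\infty]$ in (5), and assume (A1) and (A2′). Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $M(Z)^2$ given the curves. Under $H_0$, the ratio $(W_n-\mu_n)/\sigma_n$ converges in distribution to $N(0,1)$.*

Part (b) extends the Wilks phenomenon to penalties for which the statistic is not built from quadratic forms. Han, Sen and Shen (2022) obtained normal approximations for constrained likelihood ratios through second-order Poincaré inequalities. The additional step here is a variance lower bound that holds for every norm.

### 2.4 A perturbed test

Smoothness can be lost when a norm is replaced by an equivalent one, and type cannot. We now modify the test so that type is enough.

Suppose that $\|\cdot\|_\Theta$ has type $p$ with constant $T$. Use this $T$ and the conjugate $q$ in (5), and define
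$$h(u)=E\,N(Z+u)^2-E\,N(Z)^2 .$$
By (4), a signal $u$ raises the mean of $M^2$ by $|u|^2-h(u)$. Thus $h(u)$ is the part of the signal that the statistic misses.

Start with $U_0=0$. Given $U_l=\sum_{i\le l}\xi_i\theta_i$, look for a nonrandom $\theta\in\Theta$ such that
$$E\,h(U_l+\theta)-E\,h(U_l)>\tfrac12|\theta|^2+8\hat d^{1/2}. \tag{6}$$
If there is one, call it $\theta_{l+1}$ and continue. Otherwise stop and set $U=U_l$. To make the choice measurable, take $\theta=\mathbf X\beta$ for the first suitable $\beta$ in a fixed countable dense subset of $\mathcal B$. This loses nothing, because $h$ is continuous.

Averaging over the signs, put
$$V(y)=\big\{E_\xi\,M(y+U)^2\big\}^{1/2}. \tag{7}$$
The perturbed test rejects when $V(\sqrt n\,\mathbf Y/|\mathbf Y|)$ exceeds its conditional upper $\alpha$ quantile under $H_0$. Its level is at most $\alpha$. When $U=0$, it is the test of Section 2.3.

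**Theorem 2.** *Suppose that $\|\cdot\|_\Theta$ has type $p$ with constant $T$. The construction stops after fewer than $\hat d^{1/2}$ steps. If $n\ge C_\alpha\hat d$, $J(\beta_0)\le\sigma$ and*
$$\|\beta_0\|_{\hat\Gamma}^2\ge C_\alpha\sigma^2\,\hat d^{1/2}/n,$$
*then the perturbed test has conditional power at least $1-\alpha$.*

The type inequality shows that a signed sum of the missed signals is regular enough for the estimator to fit. Hence the losses in (6) cannot accumulate for long. Related telescoping arguments appear in the renorming theorem of Pisier (1975) and in its use for online learning by Srebro, Sridharan and Tewari (2011). Those arguments need martingale type. Here the $\theta_i$ do not depend on the signs, so ordinary type suffices.

## 3. Optimal Test

### 3.1 Minimax lower bound

For a test $\phi_n$ and a family $\mathcal Q$ of distributions of $X$, let
$$\gamma_n(\phi_n,\rho,\mathcal Q)=\sup_{P\in\mathcal Q,\ \sigma>0}\Big\{\mathbb P_0(\phi_n=1)+\sup_{\beta\in\sigma\mathcal B,\ \|\beta\|_\Gamma\ge\sigma\rho}\mathbb P_\beta(\phi_n=0)\Big\},$$
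where an empty supremum is zero. Fix $\gamma\in(0,1)$. The minimax separation radius is
$$\rho_n^*(\mathcal Q)=\inf\Big\{\rho>0:\ \inf_{\phi_n}\gamma_n(\phi_n,\rho,\mathcal Q)\le\gamma\Big\}.$$
Let $\mathcal P_r$ be the family of all distributions satisfying (A1) and (A2).

**Theorem 3.** *(a). For all large $n$, $\rho_n^*(\mathcal P_r)\ge c\,\rho_n(q_{\mathcal B})$.*

*(b). If $P$ satisfies (A1) and (A2′), then $\rho_n^*(\{P\})\ge c\,n^{-2r/(4r+1)}$ for all large $n$.*

Both bounds hold even if $\sigma$ and the distribution of $X$ are known. The design used for part (a) is Gaussian, has finite rank and depends on $n$. Section 4 gives fixed designs that attain the same bound for classical slope classes.

### 3.2 Optimal adaptive test

The tests of Section 2 do not use $\Gamma$, $\sigma$, $r$, $A$ or $\kappa$. We take $\alpha=\gamma/3$.

**Theorem 4.** *In each of the following cases, $\gamma_n(\phi_n,\rho,\mathcal P_r)\le\gamma$ for all large $n$.*

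*(a). The norm $J$ is $p$-smooth, $\phi_n$ is the generalized likelihood ratio test, and $\rho=C\rho_n(q)$.*

*(b). The norm $J$ has type $p$, $\phi_n$ is the perturbed test, and $\rho=C\rho_n(q)$.*

*(c). The seminorm $\|\cdot\|_*$ has cotype $q<\infty$, $\phi_n$ is the perturbed test with $T$ a sufficiently large multiple of $\log(n+1)$, and*
$$\rho=C(\log n)^{1/(4r+2/q)}\rho_n(q).$$

Combining the two theorems gives our main result.

**Theorem 5.** *Let $\mathcal B$ be any closed, bounded, symmetric convex subset of $L_2[0,1]$ with infinite-dimensional span, and let $r>1/2$. Then*
$$\lim_{n\to\infty}\frac{\log\rho_n^*(\mathcal P_r)}{\log n}=-\frac12+\frac1{8r+4/q_{\mathcal B}} .$$
*Let $p$ be conjugate to $q_{\mathcal B}$. If $J$ has type $p$, then $\rho_n^*(\mathcal P_r)\asymp\rho_n(q_{\mathcal B})$. If $J$ is $p$-smooth, the same order holds and the generalized likelihood ratio test attains it. Both conditions always hold when $q_{\mathcal B}=\infty$.*

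In particular, the exponent $2r/(4r+1)$ holds uniformly over $\mathcal P_r$ if and only if $q_{\mathcal B}=2$. In that case Theorem 3(b) shows that it is also the exponent of each individual design satisfying (A1) and (A2′).

## 4. Examples

In this section $p$ may take any value in $[1,\infty]$. For an integer $m\ge1$, let $\mathcal B$ be the unit ball of
$$J(\beta)=\Big(\sum_{j<m}|\beta^{(j)}(0)|^p+\|\beta^{(m)}\|_p^p\Big)^{1/p}.$$
For $p=\infty$ we take the maximum of the terms. For $p=1$ we replace $\|\beta^{(m)}\|_1$ by the total variation of $\beta^{(m-1)}$, and use right limits at zero.

**(A3).** For some integer $a\ge1$, the space $\mathcal H(\Gamma)$ embeds continuously in the Sobolev space $W_2^a$. It contains $C_c^\infty(0,1)$, and the two norms are equivalent on that subspace.

Condition (A3) does not specify the eigenfunctions of $\Gamma$. It holds with $a=1$ for Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process. It holds with general $a$ for $(a-1)$-fold integrated Brownian motion.

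**Theorem 6.** *Let $P$ satisfy (A1).*

*(a). If $1\le p\le2$ and (A3) holds, then*
$$\rho_n^*(\{P\})\asymp n^{-\frac12+\frac1{8(m+a)+4-4/p}},$$
*and the generalized likelihood ratio test attains this rate.*

*(b). If $2\le p<\infty$ and (A2′) holds, then $\rho_n^*(\{P\})\asymp n^{-2r/(4r+1)}$. The generalized likelihood ratio test with $q=2$ attains this rate.*

*(c). If $p=\infty$ and (A2′) holds, the lower bound in (b) remains valid. The perturbed test attains it within a factor of order $(\log n)^{1/(4r+1)}$.*

For example, suppose that the predictor is Brownian motion and the slope has bounded variation. The optimal rate is then $n^{-7/16}$. It is attained by the likelihood ratio test with the squared variation norm as penalty and $\lambda=1/n$. For the same predictor and $m=1$, $p=2$, the rate is $n^{-4/9}$. In both cases (A2) holds with $r=2$.

## 5. Discussion

Theorem 5 concerns the worst design with a given entropy exponent. When $q_{\mathcal B}>2$, our results place the radius of an individual design satisfying (A1) and (A2′) between $c\rho_n(2)$ and $\rho_n(q_{\mathcal B})n^{o(1)}$. We determine its position in this range only in the setting of Theorem 6(a). We also do not know whether the logarithm in Theorem 4(c) is necessary.

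The likelihood ratio statistic is computed by convex minimization, and its null distribution can be simulated. The perturbed test requires the nonconvex search (6), and we make no claim about its computational cost. Our proofs use Gaussian errors and fully observed curves. They do not address the generalized responses or sparse observations raised by Qu and Wang (2017).

## 6. Proofs of Theorems

We use the standard inequalities of Dudley, Sudakov and Bernstein, together with symmetrization and contraction; see Ledoux and Talagrand (1991). We also use Gaussian concentration: an $L$-Lipschitz function $f$ satisfies $\operatorname{Var}f(Z)\le L^2$ and $Ee^{f(Z)-Ef(Z)}\le e^{L^2/2}$. Five further published results are needed.

**(F1)** (Maurey and Pisier, 1976). An infinite-dimensional Banach space with cotype index $q\in[2,\infty]$ contains $(1+\delta)$-isomorphic copies of $\ell_q^D$ for every $D$ and every $\delta>0$.

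**(F2)** (Pisier's inequality; Milman and Schechtman, 1986, Chapter 14; Pisier, 1989, Chapter 2). Let $F$ be a normed space of dimension at most $n$. Let $f$ be an $F$-valued function of independent variables $g_i$, which are either all random signs or all standard normal. With $\Lambda_n=C\log(n+1)\ge1$ for a universal $C$,
$$E\Big\|\sum_ig_iE(g_if)\Big\|^2\le\Lambda_n^2\,E\|f\|^2 .$$

**(F3)** (Schütt, 1984). Let $B_p^D$ be the unit ball of $\ell_p^D$, with $1\le p\le2$. Its $k$th Euclidean entropy number is at most $C\{\log(2D/k)/k\}^{1/p-1/2}$ for $k\le D$. For $k\ge D$ it is at most $C2^{-k/D}D^{1/2-1/p}$.

**(F4)** (Birman and Solomjak, 1967). For an integer $b\ge2$, a bounded subset of $W_1^b[0,1]$ has entropy numbers $O(k^{-b})$ in $L_2$.

**(F5)** (Chatterjee, 2009, Theorem 2.2). Suppose that $\nabla f$ is $L$-Lipschitz. The total variation distance between the standardized $f(Z)$ and $N(0,1)$ is at most
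$$CL\,(E|\nabla f(Z)|^4)^{1/4}/\operatorname{Var}f(Z).$$
The published statement is for twice continuously differentiable $f$, and this form follows by mollification.

Lemmas 1–5 are stated and proved in Section 7.

### 6.1 Proof of Theorem 1

**Part (a).** Take $\beta,\beta'$ with finite norms, and write $b=J(\beta)$, $w=J(\beta')$ and $b_\pm=J(\beta\pm\beta')$. Smoothness and convexity give $(b_++b_-)/2\le(b^p+S^pw^p)^{1/p}$. The triangle inequality gives $|b_+-b_-|\le2w$. Hence
$$\tfrac12(b_+^2+b_-^2)\le(b^p+S^pw^p)^{2/p}+w^2 .$$
For $\nu\in[1,2]$ and $x,y\ge0$, differentiation in $y$ shows that $(x+y)^\nu\le x^\nu+2x^{\nu-1}y+y^\nu$. Taking $\nu=2/p$, we obtain
$$\tfrac12(b_+^2+b_-^2)-b^2\le2b^{2-p}(Sw)^p+2(Sw)^2 . \tag{8}$$

Let $\theta=\mathbf X\beta_0/\sigma$. Use $\hat\beta(z)\pm\beta_0/\sigma$ as a candidate in (3) at $y=z\pm\theta$. Its residual equals the residual of $\hat\beta(z)$ at $z$. By (8), and since $n\hat\lambda J(\hat\beta(z))^2\le M(z)^2$,
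$$\tfrac12\{N(z+\theta)^2+N(z-\theta)^2\}-N(z)^2\le2M(z)^{2-p}(n\hat\lambda)^{p/2}(SR)^p+2n\hat\lambda(SR)^2 .$$
Set $z=Z$ and take expectations. By symmetry, the left side has mean $h(\theta)$. On the right, $EM(Z)^{2-p}\le\hat d^{1-p/2}$ and $n\hat\lambda=\hat d^{1/q}\le\hat d^{1/2}$. Since $1-p/2+p/(2q)=1/2$,
$$h(\theta)\le4S^2R^2\hat d^{1/2}\le\tfrac34|\theta|^2 .$$
Therefore $EM(Z+\theta)^2-EM(Z)^2\ge|\theta|^2/4$. Lemma 1 with $U=0$ gives the result.

**Part (b).** Let $k=n^{1/(2r+1/q)}$ and $\lambda_0=k^{-2r}$, so that $n\lambda_0=k^{1/q}$. Let $\eta_n=(\log n)^{-b}$, where $b\{1-1/(2r)\}>2$.

Fix $\delta>0$. By Lemma 3, for large $n$ the curves satisfy
$$ck\le d(\lambda_0)\le Ck,\qquad d(\eta_n\lambda_0)\le C\eta_n^{-1/(2r)}k$$
with probability at least $1-\delta$. Condition on such curves. Since $d$ is nonincreasing, $\hat\lambda$ lies between $\lambda_0$ and $d(\lambda_0)^{1/q}/n$. Thus $\hat\lambda\asymp\lambda_0$, and Proposition 1(b) gives
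$$\hat d\asymp k,\qquad d(\eta_n\hat\lambda)\le C\eta_n^{-1/(2r)}k . \tag{9}$$

Write $G=M(Z)^2$ and $H=E\{\hat u(Z)Z^T\}$. Gaussian integration by parts gives
$$E\{G(Z_iZ_j-\delta_{ij})\}=2H_{ij}.$$
Hence $H$ is symmetric and $\operatorname{Cov}(G,Z^THZ)=2\operatorname{tr}(H^2)$. Since $\operatorname{Var}(Z^THZ)=2\operatorname{tr}(H^2)$, the Cauchy–Schwarz inequality gives
$$\sigma_n^2\ge2\operatorname{tr}(H^2).$$

By (4), $E\langle Z,HZ\rangle=\operatorname{tr}H=\hat d-1$. Also $HZ=\sum_iZ_iE(Z_i\hat u)$, so (F2) and (4) give
$$n\hat\lambda\,E\|HZ\|_\Theta^2\le\Lambda_n^2\hat d .$$
Now apply the definition of $M$, with smoothing parameter $\eta_n\hat\lambda$, to the vector $HZ$. By Cauchy–Schwarz,
$$(\hat d-1)^2\le d(\eta_n\hat\lambda)\,\big\{\operatorname{tr}(H^2)+\eta_n\Lambda_n^2\hat d\big\}.$$
Our choice of $b$ makes $\eta_n\Lambda_n^2=o(\eta_n^{1/(2r)})$. It follows from (9) that $\sigma_n^2\ge ck\eta_n^{1/(2r)}$ for large $n$.

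The gradient of $M^2$ is $2$-Lipschitz. Its fourth moment is at most $16EM(Z)^4\le Ck^2$, by Gaussian concentration. By (F5), the distance of $(G-\mu_n)/\sigma_n$ from $N(0,1)$ is at most $Ck^{-1/2}\eta_n^{-1/(2r)}$, which tends to zero.

Finally, under $H_0$ we may write $W_n=nG/|Z|^2$. Then $W_n-G=O_p(k/\sqrt n)=o_p(\sigma_n)$, because $k/n$ decreases polynomially. Since $\delta$ is arbitrary, the theorem follows. ∎

### 6.2 Proof of Theorem 2

The function $h$ is convex and even, with $h(0)=0$. Hence $h\ge0$.

For $u$ in the span of $\Theta$, use $\hat u(z)+u$ as a candidate fit at $z+u$. The triangle inequality and (4) give
$$N(z+u)^2\le N(z)^2+2M(z)(n\hat\lambda)^{1/2}\|u\|_\Theta+n\hat\lambda\|u\|_\Theta^2 .$$
Consequently,
$$h(u)\le2(n\hat\lambda\hat d)^{1/2}\|u\|_\Theta+n\hat\lambda\|u\|_\Theta^2 . \tag{10}$$

Let $j=\lceil\hat d^{1/2}\rceil\le2\hat d^{1/2}$. Suppose that $l$ steps have been made, where $1\le l\le j$. The type inequality and (5) give
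$$n\hat\lambda\,E\|U_l\|_\Theta^2\le n\hat\lambda T^2j^{2/p}\le4\hat d^{1/q+1/p}=4\hat d .$$
By (10), $Eh(U_l)\le8\hat d$.

On the other hand, symmetry gives $Eh(U_{i+1})=Eh(U_i+\theta_{i+1})$. Summing (6) therefore yields
$$\tfrac12\sum_{i\le l}|\theta_i|^2+8l\hat d^{1/2}<Eh(U_l)\le8\hat d .$$
This forces $l<\hat d^{1/2}$, so step $j$ is never reached. It also gives $E|U|^2\le16\hat d$.

Put $v(\theta)=EV(Z+\theta)^2$. By (4),
$$v(\theta)=\hat d-1+|\theta|^2+E|U|^2-Eh(U+\theta).$$
Thus $v(0)\le17\hat d$. Since the construction has stopped, every $\theta\in\Theta$ satisfies
$$v(\theta)-v(0)\ge\tfrac12|\theta|^2-8\hat d^{1/2}.$$
For $\theta=\mathbf X\beta_0/\sigma$, the right side is at least $|\theta|^2/4$. Lemma 1 completes the proof. ∎

### 6.3 Proof of Theorem 3

We may take $\sigma=1$.

**Part (a).** Let $q=q_{\mathcal B}$, $s=\lceil n^{1/(4r+2/q)}\rceil$ and $D=s^2$. The quotient of $L_2$ by the kernel of $\|\cdot\|_*$ is infinite-dimensional. Apply (F1) to its completion, and approximate the resulting vectors by elements of $L_2$. This gives $x_1,\ldots,x_D\in L_2$ with
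$$\|z\|_q\le\Big\|\sum_iz_ix_i\Big\|_*\le2\|z\|_q\qquad(z\in\mathbb R^D).$$
Put $Q\beta=(\langle x_i,\beta\rangle)_{i\le D}$. The middle expression is the support function of the compact convex set $Q\mathcal B$. Hence
$$B_p^D\subset Q\mathcal B\subset2B_p^D .$$

Let $X=b\sum_ig_ix_i$, where the $g_i$ are independent standard normal variables and $b=c_0D^{1/p-1/2-r}$. Then (A1) holds and $\|\beta\|_\Gamma=b|Q\beta|$. By (F3),
$$k^re_k\le\begin{cases}Cc_0(k/D)^{r-1/p+1/2}\{\log(2D/k)\}^{1/p-1/2},&k\le D,\\ Cc_0(k/D)^r2^{-k/D},&k\ge D.\end{cases}$$
Since $r>1/2\ge1/p-1/2$, both expressions are at most a constant multiple of $c_0$. Thus (A2) holds for a small $c_0$ that does not depend on $n$.

For each $\omega\in\{0,\pm1\}^D$ with $s$ nonzero entries, choose $\beta_\omega\in\mathcal B$ with $Q\beta_\omega=s^{-1/p}\omega$. Then
$$n\langle\beta_\omega,\beta_{\omega'}\rangle_\Gamma=c_0^2\,n\,s^{-(4r+2/q)}\,\omega^T\omega' .$$
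The coefficient is bounded away from zero and infinity, and $s^2/n\to0$. Lemma 5 gives the lower bound $c(s/n)^{1/2}\ge c\rho_n(q)$.

**Part (b).** The prior will be the projection of a Gaussian vector onto a convex set. We control its size through Gaussian widths, in the spirit of Chatterjee (2014).

Put $t=n^{-2r/(4r+1)}$, $\nu=1-1/(2r)$ and $\mathcal B_t=\{\beta\in\mathcal B:\|\beta\|_\Gamma\le t\}$. Let $\mathcal C\subset\mathcal B_t$ be the symmetric convex hull of the points given by Lemma 2. Slopes at $\Gamma$-distance zero give the same distribution of the data. We may therefore regard $\mathcal C$ as a subset of a finite-dimensional Euclidean space with inner product $\langle\cdot,\cdot\rangle_\Gamma$. Let $Z$ be standard normal in that space.

Sudakov's inequality and Lemma 2 give
$$E\sup_{u\in\mathcal C}\langle Z,u\rangle\ge2c_1t^\nu .$$
Dudley's inequality, (A2) and Gaussian concentration give, for $0<w\le1$,
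$$\Big(E\sup_{u\in\mathcal C,\ |u|\le w}\langle Z,u\rangle^2\Big)^{1/2}\le C_1w^\nu . \tag{11}$$

Let $\zeta=t^{2-\nu}/(2c_1)$, and let $\theta$ be the projection of $\zeta Z$ onto $\mathcal C$. It maximizes $\langle Z,u\rangle-|u|^2/(2\zeta)$ over $\mathcal C$. Therefore
$$E\langle Z,\theta\rangle\ge2c_1t^\nu-t^2/(2\zeta)=c_1t^\nu .$$

Choose $\delta\in(0,1)$ with $C_1\delta^\nu\le c_1/2$. The vector $\theta/\{1+|\theta|/(\delta t)\}$ lies in $\mathcal C$ and has norm at most $\delta t$. By (11) and Cauchy–Schwarz,
$$c_1t^\nu\le\Big\{1+\frac{(E|\theta|^2)^{1/2}}{\delta t}\Big\}C_1(\delta t)^\nu .$$
Thus $E|\theta|^2\ge\delta^2t^2$. The variable $|\theta|$ is a $\zeta$-Lipschitz function of $Z$, and $\zeta/t\to0$. Hence $|\theta|\ge\delta t/2$ with probability tending to one.

The map $Z\mapsto\theta$ is odd and $\zeta$-Lipschitz. It follows that $Ee^{\langle\theta,u\rangle}\le e^{\zeta^2|u|^2/2}$ for every $u$. For an independent copy $\theta'$ and $\eta\in(0,1)$,
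$$E\exp(n\eta^2\langle\theta,\theta'\rangle)\le\exp(n^2\eta^4\zeta^2t^2/2)=\exp\{\eta^4/(8c_1^2)\}.$$
Since $nt^4\to0$, Lemma 4 applies to the prior $\eta\theta$. For small fixed $\eta$ and large $n$, every test has total error at least $(1+\gamma)/2$ at radius $\eta\delta t/2$. ∎

### 6.4 Proof of Theorem 4

We first check the type assumption of Theorem 2. In case (b), the quotient norm $\|\cdot\|_\Theta$ inherits the type constant of $J$.

In case (c), let $F$ be the span of $\Theta$, with norm $\|\cdot\|_\Theta$. Its dual norm is $y\mapsto\|\sum_iy_iX_i\|_*$, which has cotype $q$ with constant $C_q$. Let $u_i\in F$, and let $f$ be an $F^*$-valued function of the signs with $E\|f\|^2\le1$. Hölder's inequality, cotype and (F2) give
$$E\Big\langle f,\sum_i\xi_iu_i\Big\rangle=\sum_i\langle E(\xi_if),u_i\rangle\le C_q\Lambda_n\Big(\sum_i\|u_i\|_\Theta^p\Big)^{1/p}.$$
Taking the supremum over $f$ shows that $F$ has type $p$ with constant $C_q\Lambda_n$.

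In all three cases, put $k=(nT^2)^{1/(2r+1/q)}$ and $\lambda_0=k^{-2r}$, with $T=1$ in case (a). Then $k=o(n)$ and $nT^2\lambda_0=k^{1/q}$. By Lemma 3(a), $d(\lambda_0)\le Ck$ with probability at least $1-\alpha/2$. On this event there are two possibilities.

- If $\hat\lambda\ge\lambda_0$, then $\hat d\le d(\lambda_0)\le Ck$.
- If $\hat\lambda<\lambda_0$, then (5) gives $\hat d^{1/q}<k^{1/q}$. This forces $q<\infty$ and $\hat d<k$.

In either case $\hat d\le Ck$, and so $n\ge C_\alpha\hat d$ for large $n$.

For each fixed $\beta_0$, condition (A1) and Chebyshev's inequality give $\|\beta_0\|_{\hat\Gamma}^2\ge\|\beta_0\|_\Gamma^2/2$ with probability at least $1-C/n$. Suppose now that $J(\beta_0)\le\sigma$ and $\|\beta_0\|_\Gamma^2\ge C\sigma^2k^{1/2}/n$ with $C$ large. By Theorem 1(a) or Theorem 2, the type II error is at most $\alpha+\alpha/2+C/n\le2\alpha$.

These bounds are uniform over $\mathcal P_r$, $\sigma$ and $\beta_0$, so the total error is at most $3\alpha=\gamma$. The stated radii follow from
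$$(k^{1/2}/n)^{1/2}=T^{1/(4r+2/q)}\rho_n(q). \qquad ∎$$

### 6.5 Proof of Theorem 5

The lower bound is Theorem 3(a). If $q_{\mathcal B}<\infty$, then $\|\cdot\|_*$ has cotype $q$ for every finite $q>q_{\mathcal B}$. Apply Theorem 4(c) and let $q$ decrease to $q_{\mathcal B}$. If $q_{\mathcal B}=\infty$, apply Theorem 4(a) with $p=1$. The remaining assertions follow from Theorem 4(a) and (b). ∎

### 6.6 Proof of Theorem 6

Write $\mathcal I\beta(t)=\int_t^1\beta(w)\,dw$.

**Part (a).** Recall that $\|\beta\|_\Gamma=\sup\{\langle\beta,f\rangle:\|f\|_{\mathcal H(\Gamma)}\le1\}$. Taylor's formula for $f$ and (A3) give
$$\|\beta\|_\Gamma\le C\Big(\sum_{j<a}|\langle\beta,t^j\rangle|+\|\mathcal I^a\beta\|_2\Big).$$
As $\beta$ ranges over $\mathcal B$, the moments lie in a bounded subset of $\mathbb R^a$. The set $\mathcal I^a\mathcal B$ lies in the $L_2$-closure of a bounded subset of $W_1^{m+a}$. By (F4), condition (A2) holds for some $A$, with $r=m+a$. Since $J$ is $p$-smooth, Theorem 4(a) gives the upper bound.

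For the lower bound, let $s=\lceil n^{1/(4r+2/q)}\rceil$ and $D=s^2$. Fix a nonzero $g\in C_c^\infty(0,1)$. For $\omega\in\mathbb R^D$, define
$$f_\omega(t)=\sum_{i=1}^D\omega_i\,g(Dt-i+1),\qquad\beta_\omega=b\,f_\omega^{(2a)},\qquad b=\frac{D^{-2a-m}s^{1/p}}{\|g^{(2a+m)}\|_p}.$$
The summands have disjoint supports. Hence $J(\beta_\omega)=1$ when $\omega$ has $s$ entries equal to $\pm1$ and all other entries zero.

Integration by parts gives $\langle f_\omega^{(2a)},f\rangle=(-1)^a\langle f_\omega^{(a)},f^{(a)}\rangle$. By (A3), this shows that $\|\beta_\omega\|_\Gamma\le Cb\|f_\omega^{(a)}\|_2$. Taking $f=f_\omega$ gives the reverse inequality up to a constant, since $\|f_\omega\|_{W_2^a}\le C\|f_\omega^{(a)}\|_2$. Thus, for every $\omega\in\mathbb R^D$,
$$n\|\beta_\omega\|_\Gamma^2\asymp nb^2D^{2a-1}|\omega|^2\asymp n\,s^{-(4r+2/q)}|\omega|^2\asymp|\omega|^2 .$$
Lemma 5 gives the lower bound.

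**Parts (b) and (c).** The lower bound is Theorem 3(b). For $2\le p<\infty$, the norm $J$ is an $L_p$ norm and hence $2$-smooth, so Theorem 4(a) applies. For $p=\infty$, Taylor's formula gives
$$\|x\|_*=\sum_{j<m}|\langle x,t^j/j!\rangle|+\|\mathcal I^mx\|_1 .$$
This is an $L_1$ norm of a linear image of $x$, so it has cotype $2$. Theorem 4(c) applies. ∎

## 7. Proof of Propositions and Lemmas

*Proof of Proposition 1.* The map $\hat u$ is the proximal map of the closed convex function $n\lambda\|\cdot\|_\Theta^2/2$, taken to be infinite outside the span of $\Theta$. It is therefore $1$-Lipschitz, and $\nabla N^2=2(y-\hat u)$.

Write $\|u\|_\lambda^2=|u|^2+n\lambda\|u\|_\Theta^2$. Then
$$|y|^2-N(y)^2=\sup_u\{2\langle y,u\rangle-\|u\|_\lambda^2\}.$$
Optimizing over scalar multiples of $u$ shows that this supremum equals $M(y)^2$. It also shows that the maximizer satisfies $\langle y,\hat u\rangle=\|\hat u\|_\lambda^2$. This proves (4) and the formula for $\nabla M^2$.

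Both $M$ and $N$ are seminorms by their definitions. They are bounded by $|y|$, so they are $1$-Lipschitz. Part (b) follows from $\|u\|_{\lambda'}^2\le\|u\|_\lambda^2\le(\lambda/\lambda')\|u\|_{\lambda'}^2$. ∎

**Lemma 1.** *Fix the curves. Let $U$ be a symmetric random vector with finite support, define $V$ by (7), and put $v(\theta)=EV(Z+\theta)^2$. Suppose that*
$$v(0)\le17\hat d,\qquad v(\theta)\ge v(0)+|\theta|^2/4,\qquad n\ge C_\alpha\hat d,\qquad|\theta|^2\ge C_\alpha\hat d^{1/2}.$$
*If $\mathbf Y=\sigma(\theta+Z)$, the test based on $V(\sqrt n\,\mathbf Y/|\mathbf Y|)$ rejects with probability at least $1-\alpha$.*

*Proof.* The function $V$ is $1$-Lipschitz. The map $(z_1,z_2)\mapsto\{EM(z_1y+z_2U)^2\}^{1/2}$ is a seminorm that is even in each coordinate. It is therefore nondecreasing in $|z_1|$ and $|z_2|$. For $w>0$, this gives
$$\frac{V(y)}{\max(1,w)}\le V(y/w)\le\frac{V(y)}{\min(1,w)}. \tag{12}$$

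Put $x=1+\sqrt{2/\alpha}$ and $v_0=v(0)^{1/2}$. The assumptions imply $v_0^2\le n/8$ and $x\le\sqrt n/2$. By Chebyshev's inequality, any nonnegative $1$-Lipschitz $f$ satisfies $|f(Z)-(Ef^2)^{1/2}|\le x$ with probability at least $1-\alpha/2$. We apply this to $V$ and to the Euclidean norm.

Under $H_0$, with probability at least $1-\alpha$, inequality (12) bounds the statistic by
$$\frac{v_0+x}{1-x/\sqrt n}\le v_0+3x .$$
Thus the critical value is at most $v_0+3x$.

Under the alternative, let $w^2=1+|\theta|^2/n$ and $b^2=v_0^2+\min(|\theta|^2,n)/16$. Then $b\le\sqrt n$ and
$$\frac{v(\theta)}{w^2}\ge v_0^2+\frac{|\theta|^2(1/4-v_0^2/n)}{w^2}\ge b^2 .$$
Moreover,
$$\min(|\theta|^2,n)\ge1100x^2\hat d^{1/2}>16(10xv_0+25x^2),$$
so $b>v_0+5x$.

With probability at least $1-\alpha$, we have both $V(\theta+Z)\ge v(\theta)^{1/2}-x$ and $|\theta+Z|\le\sqrt n\,w+x$. By (12), the statistic is then at least
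$$\frac{b-x}{1+x/\sqrt n}\ge b-2x>v_0+3x . \qquad ∎$$

**Lemma 2.** *Assume (A2′). For all small $t$, there is an integer $k\asymp t^{-1/r}$ such that $\mathcal B_t=\{\beta\in\mathcal B:\|\beta\|_\Gamma\le t\}$ contains $2^{k-1}$ points at mutual $\Gamma$-distance at least $ct$.*

*Proof.* Let $k$ be the least integer with $Ak^{-r}<t$. Cover $\mathcal B$ by $2^{k-1}$ balls of radius $t$. By convexity and symmetry, the part of $\mathcal B$ in each ball lies in a translate of $2\mathcal B_t$.

Suppose that $\mathcal B_t$ is covered by $2^{k-1}$ balls of radius $ct$. Then $e_{2k-1}\le2ct$, which contradicts (A2′) for small $c$. A maximal $ct$-separated subset of $\mathcal B_t$ therefore has more than $2^{k-1}$ points. ∎

**Lemma 3.** *Assume (A1) and (A2).*

*(a). For each $\delta>0$ there are constants $c,C$, depending only on $\delta,\kappa,A,r$, with the following property. If $\lambda\le1$ and $\lambda^{-1/(2r)}\le cn$, then $d(\lambda)\le C\lambda^{-1/(2r)}$ with probability at least $1-\delta$.*

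*(b). Suppose also that (A2′) holds, $\lambda\to0$ and $\lambda^{-1/(2r)}=o(n)$. Then $d(\lambda)\ge c\lambda^{-1/(2r)}$ with probability tending to one.*

*Proof.* (a). Let $\mathcal D=\{\beta:\|\beta\|_\Gamma^2+\lambda J(\beta)^2\le1\}$. It lies in $\lambda^{-1/2}\mathcal B$ and has $\Gamma$-radius at most one. For fixed $z\in\mathbb R^n$, conditions (A1) and (A2) and Dudley's inequality give
$$E\sup_{\beta\in\mathcal D}|\langle z,\mathbf X\beta\rangle|\le C|z|\int_0^1(w\sqrt\lambda)^{-1/(2r)}dw\le C|z|\lambda^{-1/(4r)} . \tag{13}$$

We bound the empirical norm from below through first moments, a variant of the small-ball method of Mendelson (2015). Symmetrization, contraction and (13) give
$$E\sup_{\beta\in\mathcal D}\Big|\frac1n\sum_i|\langle X_i,\beta\rangle|-E|\langle X,\beta\rangle|\Big|\le Cn^{-1/2}\lambda^{-1/(4r)} .$$
By (A1) and Hölder's inequality, $E|\langle X,\beta\rangle|\ge4c_2\|\beta\|_\Gamma$ for some $c_2\in(0,1/4]$. If $c$ is small, the last supremum is at most $c_2$ with probability at least $1-\delta/2$.

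On this event, consider any $\beta$ with $\|\beta\|_\Gamma^2+\lambda J(\beta)^2=1$. Either $\lambda J(\beta)^2\ge3/4$, or $\|\beta\|_\Gamma\ge1/2$ and hence $\|\beta\|_{\hat\Gamma}\ge c_2$. In both cases $\|\beta\|_{\hat\Gamma}^2+\lambda J(\beta)^2\ge c_2^2$. By homogeneity,
$$M(z)\le(c_2\sqrt n)^{-1}\sup_{\beta\in\mathcal D}\langle z,\mathbf X\beta\rangle .$$
Average the right side over $z=Z$, and apply (13) and Markov's inequality. With probability at least $1-\delta$ in total, $E_ZM(Z)\le C\lambda^{-1/(4r)}$. Finally, $d(\lambda)\le2+\{E_ZM(Z)\}^2$.

(b). Take the points of Lemma 2 with $t=\sqrt\lambda$, so that $k\asymp\lambda^{-1/(2r)}=o(n)$. Consider these points and all their differences. By Bernstein's inequality, their $\hat\Gamma$-norms are all within a factor of two of their $\Gamma$-norms, except with probability $C4^ke^{-cn}=o(1)$.

The corresponding vectors $u=\mathbf X\beta/(t\sqrt{5n})$ then satisfy $|u|^2+n\lambda\|u\|_\Theta^2\le1$. They are also separated by a positive constant. Sudakov's inequality gives $E_ZM(Z)\ge c\sqrt k$. ∎

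**Lemma 4.** *Assume (A1) and $\sigma=1$. Let $\pi$ be a prior on $\mathcal B_t$, where $t$ is smaller than a constant depending on $\kappa$. Let $\beta,\beta'$ be independent draws from $\pi$. Every test has total error at radius $\rho$ at least*
$$1-\pi(\|\beta\|_\Gamma<\rho)-\tfrac12\Big\{e^{Cnt^4}E\exp(n\langle\beta,\beta'\rangle_\Gamma)-1\Big\}^{1/2}.$$

*Proof.* Let $L_\beta$ be the likelihood ratio of $\mathbb P_\beta$ to $\mathbb P_0$. For fixed $\beta,\beta'$, put $\Delta=\langle X,\beta\rangle\langle X,\beta'\rangle$. Integrating over the errors gives $E_0(L_\beta L_{\beta'})=(Ee^\Delta)^n$. By (A1),
$$Ee^\Delta\le1+E\Delta+\tfrac12E(\Delta^2e^{|\Delta|})\le1+\langle\beta,\beta'\rangle_\Gamma+Ct^4 .$$
Hence the expression in braces bounds the $\chi^2$ divergence of the mixture from $\mathbb P_0$. The total variation distance is at most half its square root. Subtracting the prior mass outside the alternative gives the claim. ∎

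The last lemma uses a sparse prior of the kind introduced by Ingster.

**Lemma 5.** *Assume (A1) and $\sigma=1$. Let $D=s^2=o(n)$. For each $\omega\in\{0,\pm1\}^D$ with $s$ nonzero entries, let $\beta_\omega\in\mathcal B$. Suppose that*
$$n\langle\beta_\omega,\beta_{\omega'}\rangle_\Gamma=\omega^T\Sigma\,\omega',$$
*where $\Sigma$ is symmetric with eigenvalues in a fixed interval $[c_3,C_3]\subset(0,\infty)$. Then the minimax separation radius is at least $c(s/n)^{1/2}$ for large $n$. The design may depend on $n$.*

*Proof.* Divide the coordinates into $s$ blocks of size $s$. Independently in each block, choose one position and its sign uniformly. Let $\omega,\omega'$ be independent vectors generated in this way, and put $m_j=E\omega^{\otimes j}$. For every $j\ge1$,
$$E(\omega^T\Sigma\omega')^j=\langle m_j,\Sigma^{\otimes j}m_j\rangle\le C_3^j|m_j|^2=C_3^jE(\omega^T\omega')^j .$$
For $\eta\in(0,1)$, expanding the exponential gives
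$$E\exp(\eta^2\omega^T\Sigma\omega')\le\Big\{1+\frac{\cosh(\eta^2C_3)-1}{s}\Big\}^s\le\exp\{\cosh(\eta^2C_3)-1\}.$$
The slopes $\eta\beta_\omega$ have squared $\Gamma$-norm between $\eta^2c_3s/n$ and $t^2=C_3s/n$, and $nt^4\to0$. By Lemma 4, for small fixed $\eta$ and large $n$, every test has total error at least $(1+\gamma)/2$ at radius $\eta(c_3s/n)^{1/2}$. ∎

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115**, 463–482.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73**, 331–355.

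Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107**, 1201–1216.

Cardot, H., Ferraty, F., Mas, A. and Sarda, P. (2003). Testing hypotheses in the functional linear model. *Scand. J. Statist.* **30**, 241–255.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143**, 1–40.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153–193.

Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* **50**, 376–406.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* **41**, 838–869.

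Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.

Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* **40**, 1524–1549.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* **6**, 91–122.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Lei, J. (2014). Adaptive global testing for functional linear models. *J. Amer. Statist. Assoc.* **109**, 624–634.

Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5**, 333–358.

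Li, Y. and Neykov, M. (2026a). Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

Li, Y. and Neykov, M. (2026b). Efficient robust constrained signal detection via Kolmogorov width approximations. arXiv:2605.11238.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25**, 387–413.

Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* **58**, 45–90.

Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces.* Springer.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20**, 326–350.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press.

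Qu, S. and Wang, X. (2017). Optimal global test for functional regression. arXiv:1710.02269.

Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* **40**, 121–128.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* **43**, 1742–1773.

Srebro, N., Sridharan, K. and Tewari, A. (2011). On the universality of online mirror descent. *Adv. Neural Inf. Process. Syst.* **24**.

Wei, Y. and Wainwright, M. J. (2020). The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. *IEEE Trans. Inform. Theory* **66**.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.
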